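\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hide}{\textsf{HIDE}}
\newcommand{\post}{\textsf{POST}}

\title{The Curse of a Second Choice:\\ Selfish Competing Bandits in Serial Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a serial dictatorship with bandit learners, an agent is blocked whenever a higher ranked agent explores the arm it has requested. An obvious remedy is to let agents name a fallback arm, as ranking-based platforms do. We show that with selfish agents this remedy raises the worst-case regret, and we compute by how much. An equilibrium is a profile in which no agent gains more than $o(\log T)$ by switching to another uniformly consistent policy. For Bernoulli rewards with a small gap $\Delta$, the least worst-case regret of the agent ranked $j$ over all equilibria is asymptotically $(j-1)\log T/(2\Delta^2)$ without a fallback. This is also the cooperative optimum. With one or more fallbacks it is $\lfloor j^2/4\rfloor\log T/(2\Delta^2)$. We give decentralized algorithms that attain both values without knowing the gaps or the horizon. We prove that they are equilibria and determine their regret constants on every instance.
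\end{abstract}

\section{INTRODUCTION}

When workers on a matching platform learn their preferences by trial, one worker's experiment takes a task away from another. Liu, Mania and Jordan \cite{LMJ} modeled this as a bandit problem. Sankararaman, Basu and Sankararaman \cite{SBS} studied its decentralized version under serial dictatorship. They showed that the agent ranked $j$ can be forced to incur regret $\Omega((j-1)\log T/\Delta^2)$, and gave an algorithm with regret $O(jK\log T/\Delta^2)$ that is an approximate Nash equilibrium. In discussing the distance between these bounds, they pointed to the question of whether an agent can anticipate a collision and move to a free arm.

We ask whether anticipation is desirable: \emph{if selfish agents are able to sidestep collisions, is the market better off?} Holding the others fixed, each agent can only gain from this ability. We show that in equilibrium it multiplies the worst-case regret of agent $j$ by about $j/4$.

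\textbf{Model Overview.} There are $N$ ranked agents and $K\ge N$ arms. In each round, every agent submits a list of at most $d$ arms and receives the first one that no higher ranked agent has received. The case $d=1$ is the model of \cite{SBS}. The case $d=2$ is the weakest form of anticipation, in which an agent can react to the loss of one arm. Complete lists give the centralized Gale--Shapley platform of \cite{LMJ}.

\textbf{Objective.} We look for the equilibrium with the least worst-case stable regret. The table gives the answer for agent $j$ in units of $\log T/(2\Delta^2)$, as $T\to\infty$ and then $\Delta\to0$ (Theorem \ref{thm:main}).
\begin{center}
\begin{tabular}{l|cc}
 & $d=1$ & any $d\ge2$\\ \hline
cooperative agents & $j-1$ & $j-1$\\
selfish agents & $j-1$ & $\lfloor j^2/4\rfloor$
\end{tabular}
\end{center}
The loss is more than a transfer between agents: the worst-case sum of all regrets rises from order $N^2$ to order $N^3$.

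\textbf{Why can a Fallback hurt?} Take four agents, with stable arms $1,2,3,4$. Agents $1$ and $2$ find arms $3$ and $4$ almost as good as their own, so each must try each of these arms about $n=\log T/(2\Delta^2)$ times. Without fallbacks, agent $4$ need only lose its arm in $2n$ rounds. Now allow fallbacks. If agent $3$ likes arm $4$ second best, it passes every displacement on to agent $4$. This could be harmless, since agents $1$ and $2$ might explore in the same rounds. But if agent $2$ prefers arm $1$ to its own, it will spend the absences of agent $1$ on arm $1$ and explore at other times. Agent $4$ then loses its arm in $4n$ rounds. The worst case over all instances without fallbacks is $3n$.

\textbf{1. Algorithmic Contributions.}

\textbf{(i) Hidden exploration.} In our first algorithm, \hide, agents explore at sparse and privately drawn times, so that nobody can anticipate a collision. For $d=1$ it is an equilibrium, and its worst-case leading constant is optimal even among cooperative algorithms.

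\textbf{(ii) Posted exploration.} In our second algorithm, \post, each agent knows the timetable of those above it and explores when this costs it least. It is an equilibrium for every $d$. To our knowledge, these are the first algorithms for competing bandits under which a consistent deviation gains only $o(\log T)$.

\textbf{2. Technical Contributions.}

\textbf{(i) A cut bound for cascades.} Under \post, each round has at most one chain of displacements. Every chain that reaches agent $j$ crosses a fixed cut of $\{1,\dots,j\}$ along a necessary exploration. This gives the upper bound $\lfloor j^2/4\rfloor$.

\textbf{(ii) A lower bound for all equilibria.} We construct a deviation with lists of length two that is consistent against arbitrary consistent opponents and is nearly a best response on a prescribed instance. Its availability forces the behavior in the example above on every equilibrium.

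\section{PROBLEM SETTING}

Let $K\ge N\ge2$ and $d\in[K]$. An \emph{instance} is a matrix $\mu\in(0,1)^{N\times K}$ with distinct entries in each row. It is unknown to the agents. In each round they simultaneously submit nonempty ordered lists of at most $d$ arms. An arm is \emph{free} for agent $j$ if none of the agents $1,\dots,j-1$ is matched to it. In order of rank, each agent is matched to the first free arm on its list, and is \emph{blocked} if there is none. A match of $j$ to $k$ yields an independent Bernoulli$(\mu_{jk})$ reward, and a block yields $0$. To \emph{request} $k$ means to submit the list $(k)$.

\textbf{Decentralized policies.} An agent observes only its own matches, blocks and rewards. It may use private coins and a common random seed, and it does not know the horizon. We take ranks to be known, since the $(N-1)$-round procedure of \cite{SBS} reveals them. Nothing that agent $j$ does affects agents $1,\dots,j-1$.

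\textbf{Stable matching and regret.} Put $\cE_0=[K]$ and define inductively
\[
k_j=\arg\max_{k\in\cE_{j-1}}\mu_{jk},\qquad \cE_j=\cE_{j-1}\setminus\{k_j\},\qquad \mu_j^*=\mu_{jk_j}.
\]
Thus $k_j$ is the stable arm of agent $j$. The arms $k_1,\dots,k_{j-1}$ are \emph{dominated} for $j$. Let $N_{jk}(T)$ count the matches of $j$ to $k$ in the first $T$ rounds. The regret under a profile $s$ of policies is
\[
R^{(j)}_T(\mu,s)=T\mu_j^*-\sum_k\mu_{jk}\,\E N_{jk}(T).
\]
It can be negative. For $k\in\cE_j$, define the \emph{gap} and the \emph{quota}
\[
\Delta_{jk}=\mu_j^*-\mu_{jk},\qquad n_{jk}=1/\kl(\mu_{jk},\mu_j^*),
\]
where $\kl$ is the Bernoulli relative entropy. Pinsker's inequality gives $n_{jk}\le1/(2\Delta_{jk}^2)$. As in \cite{SBS}, the gap of the instance is $\Delta(\mu)=\min_j\min_{k\in\cE_j}\Delta_{jk}$.

\section{THE \hide\ AND \post\ ALGORITHMS}\label{sec:alg}

\textbf{Algorithm Overview.} Both algorithms use only single requests, so they can be run for every $d$. Both give agent $i$ about $n_{ik}\log T$ or more samples of each $k\in\cE_i$. They differ only in when these samples are taken.

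\textbf{The timetable.} \post\ uses step functions $\tau_1,\dots,\tau_N:[0,\infty)\to[K]$, built from an instance in order of rank. Suppose $\tau_1,\dots,\tau_{i-1}$ are defined. For a \emph{prefix} $c$, meaning a sequence of $i-1$ distinct arms, let
\[
U_c=\{x:(\tau_1(x),\dots,\tau_{i-1}(x))=c\},\qquad w(c)=|U_c|,\qquad v(c)=\max_{k\notin c}\mu_{ik},
\]
where $|\cdot|$ is length. Only the stable prefix $c^*=(k_1,\dots,k_{i-1})$ has infinite length. Call $c$ \emph{cheap} if $v(c)<\mu_i^*$.
\begin{enumerate}
\item Starting from $0$, lay intervals $I_c$ of length $w(c)$ end to end, one for each cheap $c$, in increasing order of $v(c)$ with lexicographic tie-breaking. Let $I_{c^*}$ be the remaining half-line.
\item Starting again from $0$, lay intervals $J_k$ of length $n_{ik}$ end to end, for $k\in\cE_i$ in increasing order. Put $y(c,k)=|I_c\cap J_k|$, and $y(c,k)=0$ if $c$ is neither cheap nor stable.
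\item On each $U_c$, from left to right, let $\tau_i$ take each value $k\in\cE_i$ for a length $y(c,k)$. On the rest of $U_c$, let $\tau_i$ be the best arm of agent $i$ outside $c$.
\end{enumerate}
In words, an agent fills its quotas where its best alternative is worst, and is greedy elsewhere. The function $\tau_i$ depends only on rows $1,\dots,i$ of the instance. Lemma \ref{lem:chain} shows that the timetable has no collisions.

\textbf{Messages.} Bits travel down the ranking through collisions, as in \cite{SIC,SBS}. In a round reserved for a given sender and receiver, the receiver requests arm $1$, the sender requests arm $1$ or $2$ according to its bit, and all others request arm $2$.

\textbf{Epoch $\ell$.} For $\ell=1,2,\dots$, put $L_\ell=\sum_{r\le\ell}r^3$ and $\delta_\ell=\ell^{-1/4}$. The epoch has five blocks of fixed length.

$\diamond$ \textbf{Survey.} For $K\ell$ rounds the agents cycle through all arms without collisions. Each agent $i$ sends its success counts $S_{ik}\in\{0,\dots,\ell\}$ from this block to all lower agents. Put $\hat\mu_{ik}=(S_{ik}+\frac{k}{K+1})/(\ell+1)$. Then $\hat\mu$ is an instance, and agent $i$ knows its first $i$ rows. A hat marks a quantity computed from $\hat\mu$.

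$\diamond$ \textbf{Calibration.} For $\ell^5$ rounds agent $i$ requests $\hat k_i$. Let $\lambda_i$ be its average reward in this block minus $\ell^{-1/3}$.

$\diamond$ \textbf{Exploration.} This block has $\ell^5$ rounds.
\begin{itemize}
\item \hide: in each round, using fresh private coins, agent $i$ requests each $k\in\hat\cE_i$ with probability $\min(\hat n_{ik}\ell^{-2},1/K)$, and otherwise requests $\hat k_i$.
\item \post: in round $t$ of the block, agent $i$ requests $\hat\tau_i(t/\ell^3)$.
\end{itemize}

$\diamond$ \textbf{Test and recovery.} Let $X_{ik}$ and $\bar\mu_{ik}$ be the number and the average of agent $i$'s rewards from arm $k$ in all exploration blocks so far. Agent $i$ \emph{passes} if every $k\in\hat\cE_i$ satisfies
\begin{equation}\label{eq:test}
X_{ik}\ge1,\qquad\bar\mu_{ik}<\lambda_i,\qquad X_{ik}\,\kl(\bar\mu_{ik},\lambda_i)\ge(1-\delta_\ell)L_\ell .
\end{equation}
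The results are sent down. Let $f$ be the first agent to fail, with $f=N+1$ if all pass. For $K\ell^5$ rounds, each agent $i<f$ requests $\hat k_i$, while the agents $i\ge f$ cycle without collisions through $\hat\cE_{f-1}$. Then, in order of rank, each agent chooses an arm $o_i$ and sends it down. For $i<f$, $o_i=\hat k_i$. For $i\ge f$, $o_i$ is the arm outside $\{o_1,\dots,o_{i-1}\}$ whose first $\ell^5$ rewards in this block have the largest average.

$\diamond$ \textbf{Exploitation.} For $H_\ell=\lceil\exp((1-2\delta_\ell)L_\ell)\rceil$ rounds, agent $i$ requests $o_i$.

\section{REGRET UPPER BOUND}

\textbf{Regret constants.} In the construction of $\tau_j$, let $\theta_j$ be the largest $v(c)$ with $\sum_ky(c,k)>0$, and let $\theta_j=0$ if $\cE_j=\emptyset$. With $c$ ranging over prefixes of length $j-1$, define
\begin{align*}
\beta_j&=\underbrace{\mu_j^*\sum_{i<j}n_{ik_j}}_{\text{blocking}}+\underbrace{\sum_{k\in\cE_j}n_{jk}\Delta_{jk}}_{\text{own exploration}},\\
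\gamma_j&=\underbrace{\sum_{c\ne c^*}w(c)\bigl(\mu_j^*-\max(v(c),\theta_j)\bigr)}_{\text{displacements and vacancies}}+\underbrace{\sum_{k\in\cE_j}n_{jk}(\theta_j-\mu_{jk})}_{\text{own exploration}}.
\end{align*}

\begin{theorem}\label{thm:upper}
For every instance and every agent $j$, the ratio $R^{(j)}_T/\log T$ converges to $\beta_j$ under \hide\ and to $\gamma_j$ under \post.
\end{theorem}

\begin{corollary}\label{cor:upper}
If $\Delta(\mu)\ge\Delta$, then
\[
\beta_j\le\frac{j-1}{2\Delta^2}+\frac{K-j}{2\Delta},\qquad
\gamma_j\le\frac{\lfloor j^2/4\rfloor}{2\Delta^2}+\frac{K-j}{2\Delta}.
\]
\end{corollary}

\textbf{Proof sketch.} Epoch $\ell$ ends when $\log T\approx L_\ell$, and its exploration block costs about $\beta_j\ell^3$ or $\gamma_j\ell^3$. All other blocks together cost $O(\sqrt{\log T})$. For the bound on $\gamma_j$, call an agent a \emph{source} if it ever explores while all agents above it hold their stable arms. A source has used up its cheap rounds, so it never exceeds a quota. Every chain of displacements ending at $j$ passes from a source to a non-source, and there are at most $\lfloor j^2/4\rfloor$ such pairs. Appendix \ref{app:upper} has the proofs.

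\section{INCENTIVE COMPATIBILITY}

On any one instance, agent $1$ gains $\Omega(\log T)$ over every consistent policy by always requesting the arm that happens to be best. An equilibrium at the scale $\log T$ must therefore be tested against policies that themselves learn, as in the theory of Lai and Robbins \cite{LR}.

\begin{definition}
Agent $j$ is \emph{consistent} in a profile $s$ if $\limsup_TR_T^{(j)}(\mu,s)/T^\alpha\le0$ for all $\mu$ and all $\alpha>0$. The profile is consistent if all its agents are. A deviation $s_j'$ is consistent if $j$ is consistent in $(s_j',s_{-j})$. Its \emph{gain} at $\mu$ is
\[
\limsup_{T\to\infty}\frac{R_T^{(j)}(\mu,s)-R_T^{(j)}(\mu,(s_j',s_{-j}))}{\log T}.
\]
A consistent profile is an \emph{$\varepsilon$-equilibrium at $\mu$} if no consistent deviation has gain above $\varepsilon$ at $\mu$. It is an \emph{equilibrium} if it is a $0$-equilibrium at every instance.
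\end{definition}

\begin{theorem}\label{thm:ic}
\hide\ is an equilibrium for $d=1$, and \post\ is an equilibrium for every $d$. In both cases an arbitrary deviation of agent $j$, consistent or not, has gain at most $(K-j)/(2\Delta(\mu))$.
\end{theorem}

The proof is in Appendix \ref{app:ic}. The second statement concerns the unrestricted $\varepsilon$-Nash property used in \cite{BP,SBS}. It lowers the slack of \cite{SBS} from order $\log T/\Delta^2$ to order $\log T/\Delta$.

\section{REGRET LOWER BOUND}

\textbf{Cascade instances.} Fix $1\le m<N$ and $0<\Delta\le\eta\le1/10$. Agents $i\le m$ are \emph{explorers}, and the others are \emph{followers}. Define $\mu^\circ$ by
\begin{align*}
i\le m:&\quad \mu^\circ_{ii}=\tfrac12,\quad \mu^\circ_{i,i-1}=\tfrac12+\eta\ \ (i\ge2),\quad
\mu^\circ_{ik}=\tfrac12-\Delta\bigl(1+\eta\tfrac{k-m-1}{N}\bigr)\ \ (m<k\le N),\\
i>m:&\quad \mu^\circ_{ii}=1-\eta,\quad\mu^\circ_{i,i+1}=2\eta\ \ (i<N).
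\end{align*}
Every other entry is $\mu^\circ_{ik}=\eta k/(K+1)$. Then $k_i=i$ for all $i$, and $\Delta(\mu^\circ)=\Delta$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\varepsilon\ge0$. If $s$ is an $\varepsilon$-equilibrium at $\mu^\circ$, then every follower $j$ satisfies
\[
\liminf_{T\to\infty}\frac{R_T^{(j)}(\mu^\circ,s)}{\log T}\ge(1-5\eta)\frac{m(j-m)}{2\Delta^2}-C\Bigl(\frac1\Delta+\varepsilon\Bigr),
\]
where $C$ depends only on $K$ and $\eta$.
\end{theorem}

\textbf{Proof sketch.} Each explorer $i\ge2$ can nearly reproduce the payoff of the list $(i-1,i)$ while remaining consistent. Each follower $i<N$ can do the same for $(i,i+1)$. In equilibrium they therefore rarely give up $\eta$ relative to their best free arm. In all other rounds at most one explorer is on a follower's arm $k$, and it displaces each of the agents $k,\dots,N$. Consistency requires about $\log T/(2\Delta^2)$ such rounds for each of the $m(j-m)$ pairs that affect $j$. See Appendix \ref{app:lower}.

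\subsection{Matching the Upper and Lower Bounds}

Define the worst-case constant of a profile by
\[
\rho_j(s)=\limsup_{\Delta\to0}\ 2\Delta^2\sup_{\mu:\,\Delta(\mu)\ge\Delta}\ \limsup_{T\to\infty}\frac{R_T^{(j)}(\mu,s)}{\log T}.
\]
Define $\rho_\Sigma(s)$ in the same way from $\sum_jR^{(j)}_T$.

\begin{theorem}\label{thm:main}
Let $K\ge N\ge2$ and $j\in[N]$.
\begin{enumerate}
\item For every $d$, the minimum of $\rho_j$ over consistent profiles is $j-1$.
\item For $d=1$, the minimum over equilibria is $j-1$. It is attained by \hide, which has $\rho_\Sigma\le\binom N2$.
\item For $d\ge2$, the minimum over equilibria is $\lfloor j^2/4\rfloor$, and it is attained by \post. Every equilibrium has $\rho_\Sigma\ge\max_m m\binom{N-m+1}{2}=(\frac2{27}+o(1))N^3$.
\end{enumerate}
\end{theorem}

The two values agree for $j\le3$, so the example in the introduction is the smallest possible. The conclusion does not rest on exact equilibrium or on the restriction to consistent deviations. Theorem \ref{thm:lower} tolerates any slack $\varepsilon=o(\Delta^{-2})$, and both algorithms have slack $O(K/\Delta)$ against all deviations.

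In the model of \cite{SBS}, both algorithms are equilibria. Whether collisions are anticipated there is thus a matter of equilibrium selection, and the equilibrium without anticipation has the better worst case. A second choice destroys that equilibrium.

\section{MODEL EXTENSIONS}\label{sec:ext}

\textbf{Full foresight.} Suppose each agent sees which arms are free before it chooses. All statements for $d\ge2$ then hold with the same proofs. The bound on deviations from \post\ holds round by round, whatever the deviator sees. The lower bound uses only consistency and the availability of lists of length two. So one fallback already does as much worst-case harm as perfect anticipation.

\textbf{Complete rankings.} Theorem \ref{thm:lower} also holds on the platform of \cite{LMJ}, where lists must be complete. There $C$ is polynomial in $K$ and $1/\eta$. The same bound, with $\varepsilon=0$, holds for the centralized UCB algorithm of \cite{LMJ}, which therefore has $\rho_j\ge\lfloor j^2/4\rfloor$. Appendix \ref{app:ext} proves these claims.

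\section{RELATED WORK}

After \cite{LMJ,SBS}, decentralized learning was extended to general markets \cite{BSS,LRMJ,KL23}, and the dependence on $N$ and $K$ was sharpened \cite{WL,KWL}. Incentive guarantees in this literature bound the gain from deviating by terms that are at least logarithmic in $T$ \cite{LMJ,SBS,LRMJ}, or show that misreporting cannot improve the final match \cite{KL24}. Cen and Shah \cite{CS} use costs and transfers to control the externalities of learning.

The closest work on exact constants is by Xu, Ma, Weng and Xia \cite{XMWX}. They determine the regret vectors that a central planner can attain with Gaussian rewards, on instances where the agents have distinct favorite arms. They reduce the information constraints to pairwise quotas, and observe that serving the quotas in parallel or in sequence changes who pays. Their agents obey the planner. We determine which schedules selfish agents will follow, and our upper bounds cover all instances.

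Several of our tools are borrowed. The pattern of estimating, exploring to a quota, testing and recovering follows \cite{LS17}; see also \cite{XMWX}. Boursier and Perchet \cite{BP} use randomization against selfish players under symmetric collisions. That an additional option can worsen an equilibrium is Braess's paradox \cite{Braess}, which has an informational version in routing \cite{AMMO}. The number $\lfloor j^2/4\rfloor$ arises for a similar reason in path decompositions of oriented graphs \cite{AP}.

\subsection{Comparison with Known Regret Bounds}

Wang and Li \cite{WL} match the order of the lower bound of \cite{SBS}. For a known horizon they obtain regret $O(j\log T/\Delta_{\min}^2+K\log T/\Delta_{\min})$, where $\Delta_{\min}$ is the least difference between any two means of one agent. This quantity is at most $\Delta(\mu)$ and can be arbitrarily smaller. \hide\ attains this order in terms of $\Delta(\mu)$, with the optimal constant on the $\Delta^{-2}$ term, without the horizon, and in equilibrium. Their bound holds at finite times, whereas ours is asymptotic. It does not conflict with Theorem \ref{thm:lower}, since cascade instances with two or more followers have $\Delta_{\min}\le\eta\Delta/N$.

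\section{CONCLUSION}

When each agent names a single arm, selfishness costs nothing in the worst-case leading constant. With a second choice, the constant of the best equilibrium moves from $j-1$ to $\lfloor j^2/4\rfloor$, and further choices do not change it. Our $o(\log T)$ terms are not uniform over instances, and for short lists our constant $C$ is exponential in the number of agents. Finite-time versions and arm-dependent priorities remain open.

\appendix

\section{Analysis of the Algorithms and Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first study the timetable, and then show that only the exploration blocks matter. A round is \emph{$j$-stable} if agents $1,\dots,j$ are all matched to their stable arms. Let $B_j(T)$ count the rounds up to $T$ that are not $j$-stable, with $B_0=0$. We generate rewards from a separate i.i.d.\ sequence for each agent, arm and type of block. In Appendices \ref{app:upper} and \ref{app:ic}, implicit constants may depend on the instance.

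\subsection{The Timetable}

\begin{lemma}\label{lem:chain}
For all $i$ and $x$, the arms $\tau_1(x),\dots,\tau_i(x)$ are distinct, and at most one of them lies in $\cE_i$. Let $c=(\tau_1(x),\dots,\tau_{i-1}(x))$. If $c=c^*$ or $k_i\in c$, then $c$ contains no arm of $\cE_i$. Otherwise $\tau_i(x)\notin\cE_i$.
\end{lemma}
\begin{proof}
By induction, at most one arm of $c$ lies in $\cE_{i-1}=\cE_i\cup\{k_i\}$. If $c=c^*$ or $k_i\in c$, all of $\cE_i$ is therefore free. So $\tau_i(x)$ is free, and it is the only one of the $i$ arms that can lie in $\cE_i$. Otherwise $k_i$ is free, so $c$ is neither cheap nor stable. Then $\tau_i(x)$ is the best free arm. Its mean is at least $\mu_i^*$, so it is not in $\cE_i$.
\end{proof}

The number of steps of the timetable is bounded in terms of $K$, and the timetable equals the stable matching for $x>\sum_{i,k}n_{ik}$. If the preference orders are held fixed, so are the cheap prefixes and their order. By induction on $i$, all the $y(c,k)$ and all finite $w(c)$ are then continuous functions of the quotas.

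\begin{lemma}\label{lem:theta}
We have $\theta_j\le\mu_j^*$, and $\mu_{jk}\le\theta_j$ for all $k\in\cE_j$. Moreover $\int_0^\infty(\mu_j^*-\mu_{j\tau_j(x)})\,dx=\gamma_j$.
\end{lemma}
\begin{proof}
The case $\cE_j=\emptyset$ is immediate. Otherwise $\theta_j=v(c)$ for a cheap or stable prefix $c$ with $w(c)>0$. A cheap prefix contains $k_j$, so Lemma \ref{lem:chain} shows that $c$ leaves all of $\cE_j$ free. This gives the inequalities. The integral equals
\[
\sum_{c\neq c^*}w(c)(\mu_j^*-v(c))+\sum_{c,k}y(c,k)\bigl((v(c)-\theta_j)+(\theta_j-\mu_{jk})\bigr).
\]
By construction, $\sum_ky(c,k)$ equals $w(c)$ if $v(c)<\theta_j$ and equals $0$ if $v(c)>\theta_j$. Also $\sum_cy(c,k)=n_{jk}$. Substituting gives $\gamma_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Pinsker's inequality gives $n_{ik}\le1/(2\Delta^2)$ and $n_{jk}\Delta_{jk}\le1/(2\Delta)$. This bounds $\beta_j$, and also the second sum in $\gamma_j$ because $\theta_j\le\mu_j^*$. In the first sum of $\gamma_j$, the terms with $k_j\notin c$ are nonpositive. That sum is thus at most the length of
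\[
D=\{x:\tau_i(x)=k_j\text{ for some }i<j\}.
\]
Let $S$ be the set of agents $i<j$ for which $\sum_ky(c^*,k)>0$ in the construction of $\tau_i$. For $i\in S$, the quotas cover every cheap interval $I_c$. Agent $i$ is therefore greedy only on prefixes with $v(c)\ge\mu_i^*$, where its choice lies outside $\cE_i$. Hence
\begin{equation}\label{eq:source}
|\{x:\tau_i(x)=k\}|=n_{ik}\qquad(i\in S,\ k\in\cE_i).
\end{equation}
Take $x\in D$ and put $i_0=j$. Some $i_1<i_0$ has $\tau_{i_1}(x)=k_{i_0}\in\cE_{i_1}$. If $i_1\notin S$, its prefix at $x$ is not stable, so it contains $k_{i_1}$ by Lemma \ref{lem:chain}. Then some $i_2<i_1$ has $\tau_{i_2}(x)=k_{i_1}$, and we continue. The ranks decrease, so we reach $S$. Thus $\tau_i(x)=k_{i'}$ for some $i\in S$ and $i'\in[j]\setminus S$ with $i<i'$. By \eqref{eq:source},
\[
|D|\le\frac{|S|(j-|S|)}{2\Delta^2}\le\frac{\lfloor j^2/4\rfloor}{2\Delta^2}.\qedhere
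\]
\end{proof}

\subsection{The Epochs}

Fix $j$, and suppose that agents $1,\dots,j$ all run \hide\ or all run \post. The other agents are arbitrary. Call a sequence \emph{negligible} if it is $O(\ell^{-q})$ for every $q$. Let $G_\ell$ be the event that $|\hat\mu_{ik}-\mu_{ik}|\le\ell^{-1/3}$ in epoch $\ell$ for all $i\le j$ and all $k$. Since $|\hat\mu_{ik}-S_{ik}/\ell|\le1/\ell$, Hoeffding's inequality shows that $\Pp(G_\ell^c)$ is negligible.

There is an $\ell_0$ such that the following hold on $G_\ell$ for $\ell\ge\ell_0$ and $i\le j$. The estimated preference order is correct, and $\hat n_{ik}=n_{ik}+O(\ell^{-1/3})$. The cap $1/K$ in \hide\ is inactive, and $\hat\tau_i(x)=k_i$ for $x\ge\ell^2$. We call the exploration rounds of such an epoch \emph{$j$-planned}.

If round $T$ lies in epoch $\ell\ge2$, then $H_{\ell-1}\le T\le O(\ell^6)+\ell e^{L_\ell}$. Hence
\begin{equation}\label{eq:time}
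\log T\sim L_{\ell-1}\sim L_\ell\sim\ell^4/4 .
\end{equation}

\begin{lemma}\label{lem:epochs}
The expected number of rounds up to $T$ that are neither $j$-planned nor $j$-stable is $O(\sqrt{\log T})$.
\end{lemma}
\begin{proof}
\emph{Step 1: an agent $i\le j$ fails with negligible probability.} Let $\ell$ be large. Condition on all surveys, and assume that $G_r$ holds for $\sqrt\ell\le r\le\ell$. The excluded event has negligible probability. Fix $k\in\cE_i$.

Under \post, each such epoch $r$ adds at least $r^3(n_{ik}-O(r^{-1/3}))$ to $X_{ik}$. Under \hide, its $r^5$ exploration rounds add independent Bernoulli variables, each of mean $r^{-2}(n_{ik}+O(r^{-1/3}))$, since a higher agent requests $k$ with probability $O(r^{-2})$. Sum over $r$, and in the second case apply the multiplicative Chernoff bound with relative deviation $\ell^{-1/3}$. Outside an event of negligible probability,
\[
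X_{ik}\ge n_{ik}L_\ell\bigl(1-O(\ell^{-1/3})\bigr).
\]
Always $X_{ik}\le\ell^6$. Hoeffding's inequality and a union bound over sample sizes in $[\ell,\ell^6]$ give $|\bar\mu_{ik}-\mu_{ik}|\le\ell^{-1/3}$, again up to negligible probability. Likewise $|\lambda_i-\mu_i^*|\le2\ell^{-1/3}$. As $\kl$ is smooth near $(\mu_{ik},\mu_i^*)$, the statistic in \eqref{eq:test} is at least $L_\ell(1-O(\ell^{-1/3}))$. This exceeds $(1-\delta_\ell)L_\ell$, so the agent passes.

\emph{Step 2: wrong exploitation is rare.} Suppose $i\le j$ is the first agent with $o_i\ne k_i$. Then $o_i\in\cE_i$. If $i\ge f$, arm $o_i$ did at least as well as $k_i$ on $\ell^5$ fresh samples, which has probability $e^{-\Omega(\ell^5)}$.

If $i<f$, then $\hat k_i=o_i$ and $k_i\in\hat\cE_i$. Except with probability $\exp(-2\ell^{13/3})$, we have $\lambda_i\le\mu_{i\hat k_i}<\mu_i^*$. Passing the test for $k=k_i$ then implies
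\[
\bar\mu_{ik_i}<\mu_i^*\qquad\text{and}\qquad X_{ik_i}\kl(\bar\mu_{ik_i},\mu_i^*)\ge(1-\delta_\ell)L_\ell.
\]
By Chernoff's bound and a union bound over $X_{ik_i}\le\ell^6$, this has probability at most $\ell^6e^{-(1-\delta_\ell)L_\ell}$. Each of these three probabilities, multiplied by $H_\ell$, is summable in $\ell$.

\emph{Step 3: counting.} Surveys and messages take $O(\ell)$ rounds in epoch $\ell$. For $\ell\ge\ell_0$, the other rounds before exploitation are $j$-planned or $j$-stable, unless $G_\ell$ fails or an agent $i\le j$ fails its test. There are $O(\ell^5)$ of them, so by Step 1 they contribute $O(1)$ over all epochs. By Step 2, exploitation also contributes $O(1)$. The total through epoch $\ell$ is $O(\ell^2)$, and \eqref{eq:time} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Under \hide, condition on the past in a $j$-planned round of epoch $\ell$. A higher agent requests $k_j$ with probability
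\begin{equation}\label{eq:p}
q_\ell=\ell^{-2}\Bigl(\sum_{i<j}n_{ik_j}+o(1)\Bigr).
\end{equation}
Independently, agent $j$ requests $k\in\cE_j$ with probability $\ell^{-2}(n_{jk}+o(1))$, and such a request is blocked with probability $O(\ell^{-2})$. These estimates are uniform on $G_\ell$. The expected regret of the round is therefore $\ell^{-2}(\beta_j+o(1))$, and that of the block is $\ell^3(\beta_j+o(1))$. Sum over epochs, using $\Pp(G_\ell)\to1$, \eqref{eq:time} and Lemma \ref{lem:epochs}.

Under \post, none of the agents $1,\dots,j$ is blocked in a $j$-planned round. A planned block matches them to a given non-stable sequence $c$ in $\ell^3\hat w(c)+O(1)$ rounds. By continuity this is $\ell^3(w(c)+o(1))$. The same summation gives
\begin{equation}\label{eq:counts}
\E\,\#\{t\le T:\text{agents $1,\dots,j$ are matched to }c\}=(w(c)+o(1))\log T,
\end{equation}
and the expected number of rounds in which one of them is blocked is $o(\log T)$. So $R_T^{(j)}/\log T$ converges to the integral in Lemma \ref{lem:theta}. \qed

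\section{Incentive Compatibility: Proof of Theorem \ref{thm:ic}}\label{app:ic}

The next lemma is the Lai--Robbins argument, as adapted to serial dictatorship in \cite{SBS,XMWX}. We include the proof because we apply it to deviations, under which lower agents need not stay consistent.

\begin{lemma}\label{lem:quota}
Suppose agents $1,\dots,j$ are consistent. Then on every instance, $\E B_j(T)=o(T^\alpha)$ for all $\alpha>0$, and $\liminf_T\E N_{jk}(T)/\log T\ge n_{jk}$ for all $k\in\cE_j$.
\end{lemma}
\begin{proof}
In a $(j-1)$-stable round, agent $j$ has regret $0$ if it is matched to $k_j$, and at least $g=\min(\Delta(\mu),\mu_j^*)$ otherwise. In other rounds its regret is at least $-1$. So $g\,\E[B_j(T)-B_{j-1}(T)]\le R_T^{(j)}+\E B_{j-1}(T)$, and the first claim follows by induction.

Let $\mu'$ be an instance obtained by raising $\mu_{jk}$ to a value $z>\mu_j^*$. In $\mu'$, the stable arm of $j$ is $k$. Put $A=\{N_{jk}(T)>T/2\}$. The first claim and Markov's inequality give $\Pp_\mu(A)+\Pp_{\mu'}(A^c)=o(T^{\alpha-1})$. The chain rule for relative entropy and the Bretagnolle--Huber inequality \cite[Chapters 14--15]{LS} give
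\[
\E_\mu N_{jk}(T)\,\kl(\mu_{jk},z)\ge-\log\bigl(2\Pp_\mu(A)+2\Pp_{\mu'}(A^c)\bigr)\ge(1-\alpha)\log T
\]
for large $T$. Let $\alpha\downarrow0$ and $z\downarrow\mu_j^*$.
\end{proof}

Both profiles are consistent by Theorem \ref{thm:upper}. Let agent $j$ deviate arbitrarily, and write $R_T'$ for its regret. The results of Appendix \ref{app:upper} still apply to agents $1,\dots,j-1$.

\textbf{Deviations from \hide, $d=1$.} Fix $\xi\in(0,1)$. In a $(j-1)$-planned round, condition on the whole past and on the request $k$ of agent $j$. The current coins of the higher agents are independent of both. With $q_\ell$ as in \eqref{eq:p}, and for large $\ell$, the expected regret of the round is
\begin{itemize}
\item $\mu_j^*q_\ell$, if $k=k_j$;
\item at least $\Delta_{jk}\ge\mu_j^*q_\ell+(1-\xi)\Delta_{jk}$, if $k\in\cE_j$;
\item at least $\mu_j^*-O(\ell^{-2})\ge\mu_j^*q_\ell$, if $k$ is dominated.
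\end{itemize}
In an unplanned $(j-1)$-stable round the regret is nonnegative, and it is $\Delta_{jk}$ on a match to $k\in\cE_j$. Lemma \ref{lem:epochs} bounds the number of remaining rounds. Summing,
\begin{equation}\label{eq:devhide}
R_T'\ge\mu_j^*\sum_{i<j}n_{ik_j}\log T+(1-\xi)\sum_{k\in\cE_j}\Delta_{jk}\E N_{jk}(T)-o(\log T).
\end{equation}

\textbf{Deviations from \post.} Suppose the higher agents are matched to the prefix $c$. Whatever agent $j$ does, its mean reward is at most
\[
\max(v(c),\theta_j)-\sum_{k\in\cE_j}(\theta_j-\mu_{jk})\mathbf 1\{j\text{ is matched to }k\}.
\]
For $c=c^*$ the maximum is $\mu_j^*$. Applying \eqref{eq:counts} to agents $1,\dots,j-1$,
\begin{equation}\label{eq:devpost}
R_T'\ge\sum_{c\ne c^*}w(c)\bigl(\mu_j^*-\max(v(c),\theta_j)\bigr)\log T+\sum_{k\in\cE_j}(\theta_j-\mu_{jk})\E N_{jk}(T)-o(\log T).
\end{equation}
By Lemma \ref{lem:theta}, $0\le\theta_j-\mu_{jk}\le\Delta_{jk}$.

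If the deviation is consistent, insert Lemma \ref{lem:quota} into \eqref{eq:devhide} and \eqref{eq:devpost}, and let $\xi\downarrow0$. Then $\liminf R_T'/\log T$ is at least $\beta_j$ and $\gamma_j$ respectively, so the gain is at most $0$. For an arbitrary deviation, use $N_{jk}\ge0$ instead. The gain is then at most $\sum_{k\in\cE_j}n_{jk}\Delta_{jk}\le(K-j)/(2\Delta(\mu))$. \qed

\section{Proof of the Regret Lower Bound}\label{app:lower}

The \emph{loss} of agent $i$ in a round is the mean of its best free arm minus the mean of its match, where a block has mean $0$. Let $\Lambda^{(i)}_T$ be its expected total loss. The free arms do not depend on the policy of agent $i$. A deviation therefore changes $\Lambda^{(i)}_T$ and $R^{(i)}_T$ by the same amount. Below, $C_K$ denotes constants that depend only on $K$.

\subsection{A Consistent Deviation with Two Choices}

Fix an agent $i$, and let $a$ and $b$ be its best and second best arms under $\mu^\circ$. For $k\notin\{a,b\}$ put $g_k=\mu^\circ_{ib}-\mu^\circ_{ik}$. Let $g_a=g_b$ be the minimum of these numbers and $\mu^\circ_{ia}-\mu^\circ_{ib}$. Put $r_k=\lceil25/g_k^2\rceil$. Let $Z_i(T)$ count the rounds up to $T$ in which neither $a$ nor $b$ is free for $i$.

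\begin{lemma}\label{lem:dev}
Let $d\ge2$ and let $s$ be consistent. Agent $i$ has a consistent deviation which, on $\mu^\circ$, satisfies
\[
\Lambda_T^{(i)}\le\Bigl(K+\sum_{k\in\cE_i}r_k\Delta_{ik}\Bigr)\log_2T+C_K\,\E Z_i(T)+O(1).
\]
\end{lemma}
\begin{proof}
\emph{The policy.} Let $W_p=K(p^2+2)+1$. Divide time into phases $p=1,2,\dots$ of length $2^p+W_p$. In each phase the agent runs one \emph{audit}, starting at a round drawn privately and uniformly from the first $2^p$ rounds of the phase. Outside audits it submits its \emph{current list}, initially $(a,b)$. By \emph{samples} we mean the rewards collected in steps 2 and 3 of all audits so far. Audit $p$ is as follows.
\begin{enumerate}
\item Submit $(a,b)$ once.
\item For each arm $k$ in turn, request $k$ until it has at least $\min(r_kp,p^2)$ samples or a request is blocked.
\item \emph{Accept} if step 1 was not blocked and each arm $k$ with $n\ge1$ samples has empirical mean within $\sqrt{p/n}$ of $\mu^\circ_{ik}$. In that case set the current list to $(a,b)$. Otherwise \emph{reject}, and request each arm until it has $p^2$ samples or a request is blocked. Then set the current list to the empirically best arm among those with $p^2$ samples, or to any arm if there is none.
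\end{enumerate}
The audit fits in the \emph{window} of $W_p$ rounds from its start. Together with the list it produces, it governs at most $C_K2^p$ rounds. At most $P=\log_2T+1$ phases begin by time $T$.

\emph{Two estimates, valid on any instance $\mu$.} Let $u_p$ be the expected number of rounds in window $p$ that are not $(i-1)$-stable. The window is independent of the higher agents, and it contains a given round with probability at most $W_p2^{-p}$. By Lemma \ref{lem:quota},
\begin{equation}\label{eq:up}
u_p\le W_p2^{-p}\,\E B_{i-1}(C_K2^p)=o(2^{-(1-\alpha)p})\qquad\text{for all }\alpha>0.
\end{equation}
Let $V_p$ be the event that, for all $k$ and all $n\le p^2$, the first $n$ terms of the i.i.d.\ sequence supplying the samples of $k$ have mean within $\sqrt{p/n}$ of $\mu_{ik}$. Then $\Pp(V_p^c)\le2Kp^2e^{-2p}$, so $\sum_p2^p\Pp(V_p^c)<\infty$.

\emph{Consistency.} Let $p$ be large. Suppose $V_p$ holds and the whole window is $(i-1)$-stable. In this audit, exactly the dominated arms are unavailable.

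If the audit accepts, then $a$ or $b$ is undominated. Every undominated $k$ has at least $r_kp$ samples, so $|\mu_{ik}-\mu^\circ_{ik}|\le2/\sqrt{r_k}\le0.4g_k$. By the choice of the $g_k$, the first undominated arm of $(a,b)$ is the best undominated arm under $\mu$, namely $k_i$. If the audit rejects, the arms with $p^2$ samples are exactly the undominated ones, because no arm began the audit with more than $(p-1)^2$. Their means are estimated within $p^{-1/2}$, so the new list is $(k_i)$.

In both cases the new list has zero regret in every $(i-1)$-stable round. Hence
\[
R_T^{(i)}\le\E B_{i-1}(T)+\sum_{p\le P}\Bigl(W_p+C_K2^p\bigl(u_p+\Pp(V_p^c)\bigr)\Bigr)+O(1),
\]
which is $o(T^\alpha)$ for all $\alpha>0$.

\emph{Loss on $\mu^\circ$.} Every round is of one of three kinds.

First, the list $(a,b)$ has zero loss unless both arms are taken. The rounds in which it is submitted cost at most $\E Z_i(T)$.

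Second, consider the rounds governed by a rejection. Audit $p$ rejects only if $V_p$ fails or step 1 is blocked. Let $z_p$ be the expected number of rounds of phase $p$ counted by $Z_i(T)$. The probability that step 1 occurs by time $T$ and is blocked is at most $2^{-p}z_p$. These rounds therefore cost at most $\sum_pC_K2^p(2^{-p}z_p+\Pp(V_p^c))\le C_K\E Z_i(T)+O(1)$.

Third, consider step 2. Its rounds that are not $(i-1)$-stable cost at most $\sum_pu_p=O(1)$, by \eqref{eq:up}. Among its other rounds there are at most $KP$ blocks, and at most $r_kP$ matches to each $k\in\cE_i$. Such a match costs $\Delta_{ik}$, and a match to $k_i$ costs nothing.
\end{proof}

\subsection{Rounds without Mistakes}

We now work on $\mu^\circ$. An agent makes a \emph{mistake} if its loss in the round is at least $\eta$. For $e\le m<k\le N$, the \emph{cascade $(e,k)$} is the following assignment of agents $1,\dots,N-1$. Agent $e$ gets arm $k$. Each agent $e<i\le m$ gets arm $i-1$. Each agent $k\le i<N$ gets arm $i+1$. Every other agent gets its own arm.

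\begin{lemma}\label{lem:cascade}
Let $i<N$. If agents $1,\dots,i$ make no mistake in a round, their matches agree with the stable matching or with a cascade.
\end{lemma}
\begin{proof}
We use induction on $i$. Let $i$ be an explorer. If all higher agents hold their own arms, its best free arm is $i$. Any outcome other than arm $i$ or a follower's arm loses at least $1/2-\eta\ge\eta$. So it keeps its arm or starts a cascade. If a cascade has already started, arm $i-1$ is free, and any other outcome loses at least $\eta$.

Let $i$ be a follower. If arm $i$ is free, any other outcome loses at least $1-3\eta\ge\eta$. Otherwise the higher agents follow a cascade with $k\le i$. Then arm $i+1$ is free, and any other outcome loses more than $\eta$.
\end{proof}

Let $M(T)$ count the rounds up to $T$ in which some agent $i<N$ makes a mistake. Put $\kappa=\limsup_T\E M(T)/\log T$.

\begin{lemma}\label{lem:count}
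Let $s$ be consistent, and put $n_0=(1-2\eta)/(2\Delta^2)-2$. Then $n_{ek}\ge n_0$ for $e\le m<k\le N$, and every follower $j$ satisfies
\[
\liminf_TR_T^{(j)}/\log T\ge(1-3\eta)\,m(j-m)(n_0-\kappa).
\]
If also $\eta<1/(N+3)$, then $\liminf_T\sum_jR^{(j)}_T/\log T\ge(1-(N+3)\eta)\,m\binom{N-m+1}2(n_0-\kappa)-N\kappa$.
\end{lemma}
\begin{proof}
We have $\kl(\frac12-x,\frac12)=\sum_{r\ge1}\frac{(2x)^{2r}}{2r(2r-1)}\le\frac{2x^2}{1-4x^2}$. Taking $x=\Delta_{ek}\le(1+\eta)\Delta$ gives $n_{ek}\ge n_0$.

By Lemma \ref{lem:cascade}, a round without mistakes in which $e$ is matched to $k$ is a round of the cascade $(e,k)$. This cascade therefore occurs at least $N_{ek}(T)-M(T)$ times. By Lemma \ref{lem:quota}, its expected count is at least $(n_0-\kappa-o(1))\log T$. Different cascades occupy different rounds.

In the cascade $(e,k)$, the arm of each follower $j\ge k$ is taken by a higher agent, so $j$ has regret at least $1-3\eta$. A follower's regret is nonnegative in every round. Summing over $e\le m<k\le j$ gives the first bound.

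The total regret of a round of the cascade $(e,k)$ is at least $(N-k+1)(1-3\eta)-m\eta\ge(N-k+1)(1-(N+3)\eta)$. It is nonnegative in the other rounds without mistakes, and at least $-N$ in the rest. Summing gives the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

For $i<N$, let $\kappa_i$ be the upper limit of the expected number of mistakes of agent $i$ up to $T$, divided by $\log T$. Losses are nonnegative, so $\eta\kappa_i\le\limsup_T\Lambda_T^{(i)}/\log T$. By the equilibrium condition, the right side exceeds its value under any consistent deviation by at most $\varepsilon$.

Agent $1$ can deviate to UCB1, which is consistent and has loss at most $8K\log T/\Delta+O(1)$ \cite{ACF}. For $1<i<N$ we use Lemma \ref{lem:dev}. An explorer has $(a,b)=(i-1,i)$ and $g_k=\Delta_{ik}$ for $k\in\cE_i$, so $r_k\Delta_{ik}\le26/\Delta$. A follower has $(a,b)=(i,i+1)$ and all $g_k\ge\eta$, so $r_k\le26/\eta^2$.

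In both cases, Lemma \ref{lem:cascade} shows that $a$ or $b$ is free unless a higher agent makes a mistake. So $\limsup_T\E Z_i(T)/\log T\le\sum_{i'<i}\kappa_{i'}$. For every $i<N$ we obtain
\[
\eta\kappa_i\le\varepsilon+C_K\Bigl(\frac1\Delta+\frac1{\eta^2}+\sum_{i'<i}\kappa_{i'}\Bigr).
\]
Induction on $i$ gives
\begin{equation}\label{eq:kappa}
\kappa\le\sum_{i<N}\kappa_i\le C'(1/\Delta+\varepsilon),
\end{equation}
where $C'$ depends only on $K$ and $\eta$. Insert this into Lemma \ref{lem:count}, and use $(1-3\eta)(1-2\eta)\ge1-5\eta$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The upper bounds follow from Theorems \ref{thm:upper} and \ref{thm:ic} and Corollary \ref{cor:upper}. Agent $1$ has nonnegative regret, so let $j\ge2$.

For parts 1 and 2 we repeat the argument of \cite{SBS} on the cascade instance with $m=j-1$. By Lemmas \ref{lem:quota} and \ref{lem:count}, each higher agent holds arm $j$ in at least $(n_0-o(1))\log T$ rounds in expectation. These rounds are disjoint, and each costs agent $j$ at least $1-3\eta$. No round has negative regret for $j$. Letting $\Delta\to0$ and then $\eta\to0$ gives $\rho_j\ge j-1$.

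For part 3, apply Theorem \ref{thm:lower} with $m=\lfloor j/2\rfloor$ and $\varepsilon=0$, and take the same limits. The bound on $\rho_\Sigma$ follows in the same way from \eqref{eq:kappa} and the second bound of Lemma \ref{lem:count}. \qed

\subsection{Proofs for Complete Rankings}\label{app:ext}

Suppose agent $i$ ranks all arms by their UCB indices. If it is matched to $k'$ while a better arm $k$ is free, then the index of $k'$ is at least that of $k$. The standard UCB argument bounds the expected number of such rounds by $O(1+\log T/(\mu_{ik}-\mu_{ik'})^2)$, with an absolute constant, whatever the other agents do \cite{ACF,LMJ}. So the agent's loss is $O(K^2(1+\log T)/g)$, where $g$ is the least difference between two entries of its row. Since $R_T^{(i)}\le\Lambda_T^{(i)}+\E B_{i-1}(T)$, the agent is consistent whenever the higher agents are.

On $\mu^\circ$ we have $g\ge\eta\Delta/(K+1)$. Using this deviation in place of Lemma \ref{lem:dev} gives $\kappa\le\frac N\eta\bigl(\varepsilon+O(K^3/(\eta\Delta))\bigr)$. Lemma \ref{lem:count} then yields Theorem \ref{thm:lower} with $C$ polynomial in $K$ and $1/\eta$.

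Finally, if all agents rank by UCB, the profile is consistent by induction on the rank. Nobody is blocked, so each mistake involves a pair of arms whose means differ by at least $\eta$. Hence $\kappa=O(NK^2/\eta^2)$, and Lemma \ref{lem:count} applies again. \qed

\end{document}
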